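# On maximization of a convex quadratic form over ellipsoids coupled along a tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A_1,\dots,A_m$ be positive semidefinite matrices with positive definite sum, and consider the maximization of $x^TAx$ under the constraints $x^TA_ix\le1$. We attach to the constraints an integer $\omega$, their *width*. It is at most $1+\ln m$, equals 1 for commuting matrices, and exceeds the treewidth of their common sparsity graph by at most 1. We prove that for every positive semidefinite $A$, however dense, the semidefinite relaxation is exact within a factor $O(\omega)$, and that this order is sharp. For indefinite $A$ the bound has an additional factor.

For positive semidefinite objectives we deduce that a class of sparsity graphs has bounded relaxation gap if and only if it has bounded treewidth. For a planar graph the worst gap is of the order of its treewidth plus one. For block Toeplitz constraints it is of the order of the block size.

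**Key words.** semidefinite relaxations – quadratic programming – treewidth – Grothendieck inequality

## 1. Introduction

Let $A_1,\dots,A_m\succeq0$ be $n\times n$ matrices with $\sum_iA_i\succ0$, and let $A$ be symmetric. Write $B[x]=x^TBx$. We study the problem

$$\max\{A[x]\mid x\in K\},\qquad K=\{x\mid A_i[x]\le1,\ i=1,\dots,m\},\tag{P}$$

and its relaxation

$$\max\{\mathrm{Tr}(AX)\mid \mathrm{Tr}(A_iX)\le1,\ i=1,\dots,m,\ X\succeq0\}.\tag{SDP}$$

We assume that $\mathrm{Opt(SDP)}>0$ and call $\mathrm{Opt(SDP)}/\mathrm{Opt(P)}$ the *gap*. The following is known.

A) Nemirovski, Roos and Terlaky [15] proved that the gap is $O(\ln m)$, and that this order is attained already for $A\succ0$. Their bound underlies the theory of estimation over ellitopes [11].

B) If the $A_i$ commute and $A\succeq0$, the gap is at most $\pi/2$ (Nesterov [16], Ye [18]).

C) If the constraints *and the objective* share a sparsity graph of treewidth $t$, then (SDP) has a solution of rank at most $t+1$ (see [12]). The gap is then at most $t+1$. This argument fails for a dense objective, even when $K$ is a cube.

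D) Banach space theory provides dimension-free inequalities for some particular noncommuting families. Bourgain [3] extended Grothendieck's theorem to the disc algebra. Recently, cotype 2 was established for quotients of $L_1$ by subsequences of the Haar system, and for transportation cost spaces on diamond and Laakso graphs [9, 20].

Our goal is to find the law of which A) and B) are the two extreme cases. For a convex objective, it turns out that constraints need only be counted locally.

**Definition.** Let $\omega\ge1$ be an integer. The family $A_1,\dots,A_m$ has *width at most $\omega$* if there are a finite tree and matrices $A_{iv}\succeq0$, indexed by its nodes $v$, such that $A_i=\sum_vA_{iv}$ and the spaces $E_v=\sum_i\mathrm{Im}\,A_{iv}$ satisfy the following conditions.

* (W1) For every edge, splitting the nodes into sets $V'$ and $V''$, the *separator* $\big(\sum_{v\in V'}E_v\big)\cap\big(\sum_{v\in V''}E_v\big)$ has dimension at most $\omega$.
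* (W2) Every node has at most $e^\omega$ neighbours.
* (W3) For every node $v$, either $\dim E_v\le\omega$, or at most $e^\omega$ of the $A_{iv}$ are nonzero.

The width is unchanged by invertible changes of variables and by positive scalings of the $A_i$. A tree with one node gives $\omega\le1+\ln m$. For commuting matrices, a path through the vectors of a common eigenbasis gives $\omega=1$. Matrices with a sparsity graph of treewidth $t$ have $\omega\le t+1$ (Sect. 4).

The matrices may also be dense and of high rank. Let $x$ be the input sequence of a time-varying linear system with $p$ states and zero initial state. Impose at each time at most $q$ centered ellipsoidal constraints on the current state and input. Then $\omega\le\max\{p,1+\ln q\}$, whatever the horizon and the input dimension.

Let $\mathrm{Opt}^-$ be the value of (SDP) with $-A$ in place of $A$, and put $\rho=\mathrm{Opt}^-/\mathrm{Opt(SDP)}$. Our main result is that, with an absolute constant $C$,

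$$\mathrm{Opt(P)}\ \ge\ \frac{\mathrm{Opt(SDP)}}{C\,\omega\,(1+\rho)}.\tag{1}$$

For $A\succeq0$ we have $\rho=0$. In that case (1) contains both A) and B), up to the constant, and its dependence on $\omega$ is sharp. We do not claim that the dependence on $\rho$ is sharp. The constant we obtain is large, so (1) is a statement about orders of growth.

The rounding in [15] rescales a random vector until it is feasible, and therefore pays for the worst of all $m$ constraints. We instead project a Gaussian vector onto a dilate of $K$. For a cube this is the coordinatewise truncation used in [2, 5]. When constraints overlap, repairing one of them disturbs others, and we have to show that these disturbances do not accumulate along the tree. For this we borrow two tools from matrix approximation: the shrinking step of Liberty's Frequent Directions sketch [13], and the exchangeability bound for leverage scores of Cohen et al. [7].

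Sect. 2 proves (1). Sect. 3 shows that the linear growth in $\omega$ is necessary, and that no polynomial algorithm has a smaller exponent unless P = NP. Sect. 4 treats sparse and Toeplitz constraints, and Sect. 5 gives extensions.

## 2. Main result

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\langle M,N\rangle=\mathrm{Tr}(M^TN)$.

The rounding algorithm uses an upper bound $\omega$ on the width. It does not use the tree.

*Preprocessing.* Find an optimal $X$ for (SDP). By semidefinite duality, find nonnegative combinations $Q^+,Q^-$ of the $A_i$, with coefficient sums $\mathrm{Opt(SDP)}$ and $\mathrm{Opt}^-$, such that $Q^+\succeq A$ and $Q^-\succeq-A$. Set

$$Q=2Q^++Q^-,\qquad k=\lceil6000\,\omega(2+\rho)\rceil,\qquad\lambda=\sqrt{3200k}.$$

*Generation of a feasible solution.* Draw $\xi\sim N(0,X)$. Find a minimizer $x$ of the convex function $Q[x-\xi]$ over $\lambda K$, and output $x/\lambda$.

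The analysis rests on the following fact, which does not involve the objective.

**Proposition 1.** *Let $A_1,\dots,A_m$ have width at most $\omega$. Let $X$ be feasible for* (SDP), *let $\xi\sim N(0,X)$, and let $Q=\sum_i\mu_iA_i$ with $\mu_i\ge0$. Then for every integer $k\ge\omega$ and $\lambda=\sqrt{3200k}$,*

$$\mathbf E\min_{x\in\lambda K}Q[x-\xi]\ \le\ 1500\,\frac{\omega}{k}\,\mathrm{Tr}(QX).\tag{2}$$

**Theorem 1.** *If $A_1,\dots,A_m$ have width at most $\omega$, the algorithm outputs a feasible point whose expected objective value is at least $\mathrm{Opt(SDP)}/(4\lambda^2)$. In particular,* (1) *holds.*

*Proposition ⇒ Theorem.* Complementary slackness gives $(Q^+-A)X=0$, so $A\xi=Q^+\xi$. With $e=x-\xi$,

$$A[x]=Q^+[\xi]+2e^TQ^+\xi+A[e]\ \ge\ \tfrac12Q^+[\xi]-2Q^+[e]-Q^-[e]=\tfrac12Q^+[\xi]-Q[e].$$

We have $\mathbf EQ^+[\xi]=\mathrm{Opt(SDP)}$ and $\mathrm{Tr}(QX)\le(2+\rho)\mathrm{Opt(SDP)}$. So (2) gives $\mathbf EA[x]\ge\frac14\mathrm{Opt(SDP)}$. □

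*Proof of Proposition 1.* The Lagrange multipliers of the projection form a flow through the separators. We sample $k$ such flows and build low-rank quadratic forms that dominate them. These forms usually dominate a fresh flow as well, which lets us bound it by a telescoping sum.

$1^0$. *Normalization.* By continuity we may assume $X\succ0$, and after a change of variables, $X=I$. We write $g$ for the standard Gaussian vector $\xi$. Put

$$Q_v=\sum_i\mu_iA_{iv},\qquad K_v=\{x\mid A_{iv}[x]\le\mathrm{Tr}A_{iv}\text{ for all }i\}.$$

Each $K_v$ is convex, contains the unit ball, and is invariant under translations by $E_v^\perp$. Since $\sum_v\mathrm{Tr}A_{iv}\le1$, we have $\bigcap_vK_v\subset K$.

Choose a root $o$. The notation $u\to v$ means that $u$ is a child of $v$. Let $S_v$ be the separator of the edge above $v$, and let $S_o=\{0\}$. Set

$$r=8k,\qquad\ell=10\sqrt r,$$

so that $\ell^2=800k$ and $\lambda=2\ell$. All choices below are made from nonempty semialgebraic sets, and can be made measurably.

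$2^0$. *The flow of multipliers.* Let $x$ minimize $Q[x-g]$ over $\bigcap_v\lambda K_v$. Put $e=x-g$ and $d(g)=Q[e]$. It suffices to bound $\mathbf Ed$.

The origin is interior to every $K_v$. Hence there are outer normals $c_v$ to $\lambda K_v$ at $x$ such that

$$\sum_v(Q_ve+c_v)=0.\tag{3}$$

They satisfy $c_v\in E_v$. Let $h_v=\max_{z\in K_v}c_v^Tz$ and $h(g)=\sum_vh_v$. Then $|c_v|\le h_v$ and $c_v^Tx=\lambda h_v$. Multiplying (3)  by $x=g+e$ gives

$$e^TQg=-d-\lambda h.\tag{4}$$

Since $d\le Q[g]$, it follows that $d+\lambda h\le Q[g]$. Thus $d$ and $h$ are integrable.

Define $y_v=y_v(g)$ from the leaves upward by

$$y_v=\sum_{u\to v}y_u+Q_ve+c_v.\tag{5}$$

This is the sum of the terms of (3) over the subtree of $v$. It is also minus their sum over the remaining nodes. Therefore $y_v(g)\in S_v$.

$3^0$. *Dominating a sample.* Fix vectors $g_1,\dots,g_k$. Let $Z_v$ be the $n\times k$ matrix with columns $y_v(g_j)/\ell$. Its rank is at most $\omega$. Put

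$$\theta=\frac\omega r\mathrm{Tr}\,Q+\sum_{j=1}^k\Big(\frac{d(g_j)}{\ell^2}+\frac{2h(g_j)}{\ell}\Big).$$

We construct matrices $W_v,L^0_v,L^1_v\succeq0$ and $n\times k$ matrices $M_v$ such that

$$\begin{array}{ll}
(a)&\sum_{u\to v}W_u+Q_v\preceq W_v+L_v^0+L_v^1;\\[2pt]
(b)&\mathrm{Rank}\,W_v\le2r+\omega,\quad W_vM_v=Z_v,\quad\|M_v\|\le1;\\[2pt]
(c)&\|L_v^0\|\le\mathrm{Tr}(L_v^0)/r,\quad\|L_v^1\|\le\mathrm{Tr}(L_v^1)/r;\\[2pt]
(d)&L^0_v\text{ does not depend on }g_1,\dots,g_k,\ \text{ and }\sum_v\mathrm{Tr}L_v^0\le\mathrm{Tr}\,Q;\\[2pt]
(e)&\sum_v\mathrm{Tr}L^1_v\le\theta,\quad\mathrm{Tr}\,W_o\le\mathrm{Tr}\,Q+\theta.
\end{array}\tag{6}$$

$3^0$.a) For $V\succeq0$, let $\delta$ be its $r$-th largest eigenvalue, with $\delta=0$ if $n<r$. Let $\mathrm{cut}(V)$ be obtained from $V$ by replacing each eigenvalue $\sigma$ with $\min\{\sigma,\delta\}$. Then $L=\mathrm{cut}(V)$ satisfies

$$0\preceq L\preceq V,\qquad\mathrm{Rank}(V-L)\le r,\qquad\|L\|\le\mathrm{Tr}(L)/r.$$

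We shall take $W_v=W_v^0+W_v^1$. The first summand is defined from the leaves upward by

$$V_v^0=\sum_{u\to v}W_u^0+Q_v,\qquad L_v^0=\mathrm{cut}(V_v^0),\qquad W_v^0=V_v^0-L_v^0.$$

Summing over $v$ gives $W_o^0+\sum_vL_v^0=Q$, which proves (6.*d*).

$3^0$.b) For $V\succeq0$ define

$$\phi(V,Z)=\max_{\|M\|\le1}\big(2\langle Z,M\rangle-\langle VM,M\rangle\big)\ \ge0.$$

Suppose that $W_u^1$ has been defined for the children of $v$. Put $V_v=W_v^0+\sum_{u\to v}W_u^1$, and let $M_v$ attain $\phi(V_v,Z_v)$.

Multiply $M_v$ on the right by the orthoprojector onto the row space of $Z_v$. This preserves the linear term and increases neither the norm nor the quadratic term. So we may assume that $\mathrm{Rank}\,M_v\le\omega$.

By first-order optimality, $M_v$ maximizes $\langle N,M\rangle$ over $\|M\|\le1$, where $N=Z_v-V_vM_v$. Take a singular value decomposition $N=\sum_j\sigma_ja_jb_j^T$ with $\sigma_j>0$. The maximum is $\sum_j\sigma_j$, which forces $M_v^Ta_j=b_j$. Therefore $R_v=\sum_j\sigma_ja_ja_j^T\succeq0$ satisfies

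$$(V_v+R_v)M_v=Z_v,\qquad\phi(V_v,Z_v)=\langle Z_v,M_v\rangle+\mathrm{Tr}R_v.\tag{7}$$

Let $B=\sum_{u\to v}W_u^1+R_v$, and let $\Pi$ be the orthoprojector onto $\mathrm{Im}(B^{1/2}M_v)$. Put

$$B'=B^{1/2}(I-\Pi)B^{1/2},\qquad L_v^1=\mathrm{cut}(B'),\qquad W_v^1=B-L_v^1.$$

The matrix $B-B'$ is positive semidefinite and has rank at most $\omega$. Hence $W_v^1\succeq0$ and $\mathrm{Rank}\,W_v^1\le r+\omega$. Also $B'M_v=0$, so $L_v^1M_v=0$, and (7) gives $W_vM_v=Z_v$. Finally,

$$\sum_{u\to v}W_u+Q_v+R_v=W_v+L_v^0+L_v^1.$$

This proves (6.*a*)–(6.*c*).

$3^0$.c) We have $W_o^1+\sum_vL_v^1=\sum_vR_v$. To prove (6.*e*), it therefore suffices to show that $\sum_v\mathrm{Tr}R_v\le\theta$.

Since $W_vM_v=Z_v$, we have $\phi(W_v,Z_v)=\langle Z_v,M_v\rangle$. Since $M_v$ is a contraction of rank at most $\omega$, we have $\langle L_v^0M_v,M_v\rangle\le\omega\|L_v^0\|$. Thus (7) yields

$$\phi(W_v,Z_v)+\mathrm{Tr}R_v=\phi(V_v,Z_v)\le\phi\Big(\sum_{u\to v}W_u+Q_v,\ Z_v\Big)+\frac\omega r\mathrm{Tr}L_v^0.$$

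Split $Z_v$ according to (5) and maximize term by term. The columns of a contraction have norm at most 1, so

$$\phi\Big(\sum_{u\to v}W_u+Q_v,\ Z_v\Big)\le\sum_{u\to v}\phi(W_u,Z_u)+\sum_{j=1}^k\Big(\frac{Q_v[e(g_j)]}{\ell^2}+\frac{2|c_v(g_j)|}{\ell}\Big).$$

Now sum over $v$. The values of $\phi$ cancel, except for $\phi(W_o,Z_o)\ge0$ on the left. We obtain $\sum_v\mathrm{Tr}R_v\le\theta$, and (6) is proved.

$4^0$. *A fresh sample.* From now on $g=g_0,g_1,\dots,g_k$ are independent standard Gaussian vectors. Let $\Pi_v$ be the orthoprojector onto $\mathrm{Im}\,W_v+S_v$. It is independent of $g$ and has rank at most $4r$.

Let $\alpha_v\in\mathbf R^k$ be the shortest solution of $y_v(g)=\ell Z_v\alpha_v$. If there is no solution, put $|\alpha_v|=\infty$. Consider the leverage scores

$$\tau_j=y_v(g_j)^T\Big(\sum_{i=0}^ky_v(g_i)y_v(g_i)^T\Big)^+y_v(g_j),\qquad j=0,\dots,k,$$

where $^+$ denotes the pseudoinverse. They are identically distributed, and their sum is at most $\dim S_v\le\omega$.

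The score $\tau_0$ is the least squared norm of a coefficient vector expressing $y_v(g_0)$ through all $k+1$ vectors. Hence $\tau_0=|\alpha_v|^2/(1+|\alpha_v|^2)$, read as 1 when $|\alpha_v|=\infty$. It follows that

$$\mathbf E\min\{1,|\alpha_v|^2\}\le2\,\mathbf E\tau_0\le2\omega/k.\tag{8}$$

Call $v$ *good* if

$$|\alpha_v|\le1,\qquad g\in\tfrac\ell2K_v,\qquad|\Pi_ug|\le\tfrac\ell2\ \text{ for all }u\to v,$$

and *bad* otherwise.

For an orthoprojector $\Pi$ of rank at most $4r$ we have $\mathbf E\exp(|\Pi g|^2/4)\le4^r$. For $B\succeq0$ of trace 1, Jensen's inequality gives $\mathbf E\exp(B[g]/4)\le\sqrt2$. Since $(\ell/2)^2=25r$, conditions (W2) and (W3) show that the last two requirements fail with probability at most

$$2e^\omega\,4^re^{-25r/4}\le1/r.$$

Together with (8), this gives

$$p_v:=\mathrm{Prob}\{v\text{ is bad}\}\le3\omega/k.\tag{9}$$

$5^0$. *A telescoping inequality.* In this step $y_v,e,c_v,h_v$ are evaluated at $g$. Put

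$$U_v=\max\{y_v^Tz-W_v[z-g]\ \mid\ |\Pi_vz|\le\ell\}.$$

The function being maximized depends only on $\Pi_vz$. We choose a point $z_v$ as follows.

* If $v$ is good, let $z_v=g+\frac\ell2M_v\alpha_v$. By (6.*b*), $2W_v(z_v-g)=y_v$. So $z_v$ maximizes the function over all of $\mathbf R^n$.
* If $v$ is bad, let $z_v$ be a constrained maximizer lying in $\mathrm{Im}\,\Pi_v$. Then $|z_v|\le\ell$.

Since $K_v$ contains the unit ball, in both cases

$$U_v\le y_v^Tz_v-W_v[z_v-g],\qquad z_v\in\ell K_v,\qquad|\Pi_uz_v|\le\ell\ \text{ for }u\to v.$$

Write $\eta_v=z_v-g$. By (5) and (6.*a*),

$$U_v\le\sum_{u\to v}U_u+e^TQ_vg+\big(e^TQ_v\eta_v-Q_v[\eta_v]\big)+\ell h_v+(L_v^0+L_v^1)[\eta_v].$$

Here $e^TQ_v\eta_v-Q_v[\eta_v]\le\frac14Q_v[e]$. Summing over $v$, and using (4) and $\lambda=2\ell$, we get

$$\tfrac34d+\ell h\ \le\ \sum_vL_v^0[\eta_v]+\sum_vL_v^1[\eta_v]-U_o.\tag{10}$$

$6^0$. *Expectations.* Let $L$ be either $L_v^0$ or $L_v^1$. By (6.*c*) and $\ell^2=100r$,

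$$L[\eta_v]\le\begin{cases}25\,|\alpha_v|^2\,\mathrm{Tr}L,&v\text{ good},\\200\,\mathrm{Tr}L+2L[g],&v\text{ bad}.\end{cases}\tag{11}$$

The matrix $L=L_v^0$ is deterministic. The variable $L[g]$ has mean $\mathrm{Tr}L$ and variance $2\mathrm{Tr}(L^2)\le2(\mathrm{Tr}L)^2/r$. By the Cauchy–Schwarz inequality and (9),

$$\mathbf E\big(L[g]\,1_{\{v\text{ bad}\}}\big)\le\big(p_v+\sqrt{2p_v/r}\big)\mathrm{Tr}L\le\frac{4\omega}k\mathrm{Tr}L.$$

Combining this with (8), (9), (11) and (6.*d*), we find

$$\mathbf E\sum_vL_v^0[\eta_v]\le(50+600+8)\frac\omega k\mathrm{Tr}\,Q.$$

The matrix $L_v^1$ may be correlated with the event that $v$ is bad, so we do not apply (8) or (9) to it. It is independent of $g$, however. Thus (11) and (6.*e*) give

$$\mathbf E\sum_vL_v^1[\eta_v]\le202\,\mathbf E\theta.$$

At the root $y_o=0$. Put $s=|\Pi_og|^2$. Taking $z=g$ when $s\le\ell^2$, and $z=0$ otherwise, we see that

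$$-U_o\le\mathrm{Tr}(W_o)\,s\,1_{\{s>100r\}}\le8\,\mathrm{Tr}(W_o)\,e^{s/4-25r/2}.$$

Conditioning on $g_1,\dots,g_k$, we obtain $\mathbf E(-U_o)\le(\mathrm{Tr}\,Q+\mathbf E\theta)/r$.

Finally, the choice of $r$ and $\ell$ gives

$$\mathbf E\theta=\frac{\omega}{8k}\mathrm{Tr}\,Q+\frac{\mathbf Ed}{800}+\frac{\ell\,\mathbf Eh}{400}.$$

Taking expectations in (10), we conclude that

$$\tfrac34\mathbf Ed+\ell\,\mathbf Eh\le659\frac\omega k\mathrm{Tr}\,Q+203\,\mathbf E\theta\le685\frac\omega k\mathrm{Tr}\,Q+0.26\,\mathbf Ed+0.51\,\ell\,\mathbf Eh.$$

Hence $\mathbf Ed\le1500(\omega/k)\mathrm{Tr}\,Q$, which proves (2). □

## 3. Sharpness of (1)

A decomposition involves three quantities: the largest dimension of a separator, the logarithm of the largest degree, and the least $\omega$ allowed by (W3). None of them can be dropped.

**Proposition 2.** *For every integer $w\ge1$ there is an instance with $A=I$, width at most $w$ and gap at least $3w/4$. For each of the three quantities, this instance has a decomposition in which that quantity is $O(w)$ and the other two are at most 1.*

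*Proof.* We use a spherical net, as in [15, Sect. 3]. Let $\Gamma$ be a $\frac12$-net of the unit sphere of $\mathbf R^w$ with $|\Gamma|\le5^w$. Impose $(a^Tx)^2\le1$ for all $a\in\Gamma$. The matrix $X=I$ is feasible, so $\mathrm{Opt(SDP)}\ge w$. Every unit vector has inner product at least $7/8$ with some $a\in\Gamma$, so $\mathrm{Opt(P)}\le64/49$.

The three decompositions are a path with one constraint per node, a star with one constraint per leaf, and a single node. □

No other efficient algorithm has a smaller exponent, unless P = NP.

**Proposition 3.** *For every $\varepsilon>0$ and every sufficiently large power of two $w$, it is NP-hard to approximate* (P) *within a factor $w^{1-\varepsilon}$ on instances with $A\succeq0$ and width at most $w$.*

*Proof.* Minzer and Zheng [14] proved that for such $w$ it is NP-hard to distinguish projection games of alphabet size $w$ with value $\mathrm{val}\ge1/2$ from those with $\mathrm{val}\le w^{\varepsilon/2-1}$. We write the collision value [10] of a game as an instance of (P).

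Each left vertex $u$ gets a vector $x_u$ indexed by its labels. We impose $\|x_u\|_1\le1$ through the constraints $(\sigma^Tx_u)^2\le1$, one for each sign vector $\sigma$. A path through the left vertices shows that the width is at most $w$.

Let $\pi_{uv}$ be the 0–1 matrix of the projection on the edge $uv$. For a random edge $uv$, put $z_v=\mathbf E(\pi_{uv}x_u\mid v)$, and take the objective $\mathbf E|z_v|^2$.

Indicator vectors of an optimal labelling give $\mathrm{Opt(P)}\ge\mathrm{val}^2$, by Jensen's inequality. For the converse we may assume $x\ge0$. Then $x_u$ and $z_v$ are subprobability vectors, and the objective equals $\mathbf E\,z_v^T\pi_{uv}x_u$. This is the success probability of a random partial labelling, so $\mathrm{Opt(P)}\le\mathrm{val}$. The two cases therefore differ by a factor of at least $w^{1-\varepsilon/2}/4$. □

## 4. Sparse and Toeplitz constraints

A symmetric matrix has *pattern $G$* if its nonzero off-diagonal entries correspond to edges of the graph $G$. Let $\kappa(G)$ be the supremum of the gap over all $A\succeq0$, all $m$, and all $A_1,\dots,A_m$ with pattern $G$. No sparsity is required of $A$.

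**Theorem 2.** *There are absolute constants $c,C>0$ such that every graph $G$ of treewidth $t$ satisfies*

$$c\,(t+1)^{1/10}\le\kappa(G)\le C\,(t+1).$$

*If $G$ is planar, then $\kappa(G)\ge c\,(t+1)$.*

*Proof.* $1^0$. Take a tree decomposition with bags of size at most $t+1$ and degrees at most 3. If $t=0$, take a path. A positive semidefinite matrix with pattern $G$ is a sum of positive semidefinite matrices supported on the bags [1]. Each separator lies in the coordinate subspace of a bag. So the width is at most $t+1$, and Theorem 1 gives the upper bound.

$2^0$. For the lower bound we adapt ideas of Colin de Verdière [8]. Let $\Omega\succeq0$ have pattern $G$ and kernel $E$. Consider an instance on $E$ with a positive semidefinite objective. Suppose that its constraint forms are positive definite, and are restrictions to $E$ of symmetric matrices $B_i$ with pattern $G$. We claim that its gap is at most $\kappa(G)$.

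Indeed, $B_i+s\Omega\succ0$ for large $s$. As $s\to\infty$, the feasible sets defined by these matrices decrease to the given feasible set in $E$. Every feasible solution of the relaxation on $E$ remains feasible. Extending the objective by orthogonal projection onto $E$ proves the claim.

Constraint matrices can be made positive definite by adding a small multiple of $I$, which changes the gap arbitrarily little. Taking $\Omega[x]=x_u^2$, or $\Omega[x]=(x_u-x_v)^2$ for an edge $uv$, we see that deleting a vertex or contracting an edge does not increase $\kappa$. Neither does deleting an edge. Thus $\kappa$ is monotone under minors.

$3^0$. Let $\Delta_q$ have vertices $(i,j)$, $1\le i\le j\le q$, and a triangle on $(i,j),(i,j-1),(i+1,j)$ whenever $i<j$. Put

$$\Omega[x]=\sum_{i<j}(x_{ij}-x_{i,j-1}-x_{i+1,j})^2.$$

The kernel has coordinates $s_i=x_{ii}$, and on it $x_{ij}=\sum_{l=i}^j\binom{j-i}{l-i}s_l$. For $i<j$, the form $x_{ij}^2$ equals $2s_is_j$ plus terms $s_as_b$ with $|a-b|<j-i$. By induction on $j-i$, every quadratic form on the kernel is the restriction of a diagonal matrix. Step $2^0$ and Proposition 2 give $\kappa(\Delta_q)\ge3q/4$.

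The graph $\Delta_q$ is a minor of the $q\times2q$ grid: represent $(i,j)$ by the grid edge joining $(i,2j-i)$ to $(i,2j-i+1)$. A graph of treewidth $t$ has a square grid minor of side at least $c't^{1/10}$ [6]. If it is planar, the side can be taken at least $c't$ [17]. Together with $\kappa\ge1$, this proves both lower bounds. □

Theorem 1 also applies to some families that are not themselves given on a tree. Toeplitz constraints, which express spectral masks on a signal, are an example.

**Theorem 3.** *Let $A\succeq0$, and let $A_1,\dots,A_m$ be block Toeplitz with $b\times b$ blocks. Then the gap is at most $Cb$, with an absolute constant $C$.*

The order is sharp, by Proposition 2 with a single block. The case $b=1$ is close to the results on analytic functions in [3, 19]. The passage to martingales below follows the approach to such results in [4].

*Proof.* $1^0$. Identify $x=(x_0,\dots,x_{N-1})$, $x_j\in\mathbf R^b$, with the polynomial $x(z)=\sum_jx_jz^j$. Put $\tilde x(z)=\sum_jx_jz^{N-1-j}$. By the classical matrix trigonometric moment theorem,

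$$A_i[x]=\int x(z)^*\,d\Sigma_i(z)\,x(z)$$

for a positive semidefinite matrix measure $\Sigma_i$ on the unit circle.

Fix a feasible $X\succ0$ and let $\xi\sim N(0,X)$. The matrix function $\Phi(z)=\mathbf E\,\xi(z)\xi(z)^*$ is continuous and positive definite, and $\Phi(\bar z)=\overline{\Phi(z)}$. Since $\int\mathrm{Tr}(\Phi\,d\Sigma_i)\le1$,

$$x(z)x(z)^*\preceq4\Phi(z)\ \text{ for all }|z|=1\quad\Longrightarrow\quad x\in2K.\tag{12}$$

$2^0$. Let $0<\delta<1$. Consider the random walk in $\mathbf C$ that starts at 0 and has steps $\pm\delta,\pm\mathrm i\delta$. Stop it when $|z|\ge1$ or after $\lceil\delta^{-3}\rceil$ steps. Its histories form a finite tree, with position $z_v$ at node $v$. Let $\tau$ be the random terminal node. The expected number of steps is $\mathbf E|z_\tau|^2/\delta^2\le4/\delta^2$. In particular, $|z_\tau|\to1$ in probability as $\delta\to0$.

The average of a fixed polynomial in $z$ over the four children of $v$ differs from its value at $z_v$ by $O(\delta^4)$. Telescoping gives $\mathbf Ez_\tau^p\to0$ for every $p\ge1$. Hence the law of $z_\tau$ tends to the uniform probability measure $\nu$ on the circle.

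$3^0$. Introduce variables $f_v,\tilde f_v\in\mathbf C^b$, subject to the following constraints.

* At every node, $|f_v|^2+|\tilde f_v|^2\le C_0$.
* At every inner node, for $1\le p\le1/\delta$,
$$\Big|\tfrac14\sum_{u\to v}z_u^pf_u-z_v^pf_v\Big|\le C_p\delta^4,$$
and likewise for $\tilde f$.
* At every leaf, $|\tilde f_v-z_v^{N-1}\bar f_v|\le C_0\big(\delta+\big|1-|z_v|\big|\big)$.
* At every leaf, $|a^*\Phi(z_v)^{-1/2}f_v|\le1$ for all $a$ in a $\frac12$-net of the unit sphere of $\mathbf C^b$. This implies $f_vf_v^*\preceq4\Phi(z_v)$.

These are centered ellipsoidal constraints in the real and imaginary parts. Each involves only one node and its children, so the width is at most $20b$.

Choose $C_0,C_1,\dots$ large enough, independently of $\delta$. Then $f_v=\xi(z_v)$ and $\tilde f_v=\tilde\xi(z_v)$ satisfy every constraint in mean square. Their covariance is therefore feasible for the relaxation.

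Define $Tf\in\mathbf R^{Nb}$ by $(Tf)_j=\mathrm{Re}\,\mathbf E(\bar z_\tau^{\,j}f_\tau)$, where the expectation is over the walk. Take the convex objective $A[Tf]$. For $f_v=x(z_v)$ we have $Tf\to x$ as $\delta\to0$. So Theorem 1 provides feasible points with

$$A[Tf]\ge\frac{\mathrm{Tr}(AX)-o(1)}{20Cb}.\tag{13}$$

$4^0$. Consider the vector measures $\psi\mapsto\mathbf E\,\psi(z_\tau)f_\tau$ of these points. Along a sequence $\delta\to0$ they converge weakly to $f\,d\nu$, for some bounded function $f$. The leaf constraints, together with convexity and the continuity of $\Phi$, give $ff^*\preceq4\Phi$ almost everywhere. They also show that the measures built from $\tilde f_\tau$ converge to $z^{N-1}\bar f\,d\nu$.

Telescoping the constraints at the inner nodes yields

$$\int z^pf\,d\nu=\int z^{N-1+p}\bar f\,d\nu=0\qquad(p\ge1).$$

Thus $f$ is a polynomial of degree less than $N$, and $Tf$ converges to $x(z)=\frac12\big(f(z)+\overline{f(\bar z)}\big)$. By symmetry and convexity, $x$ satisfies the hypothesis of (12). So (13) gives $\mathrm{Opt(P)}\ge\mathrm{Tr}(AX)/(80Cb)$. Taking the supremum over feasible $X\succ0$ completes the proof. □

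## 5. Extensions

Throughout this section $A_1,\dots,A_m$ have width at most $\omega$.

*Variable right-hand sides.* Let $A\succeq0$. Replace the constraints by $A_i[x]\le t_i$, $t\in\mathcal T$, where $\mathcal T\subset\mathbf R^m_+$ is compact and convex. Let $(X,t)$ solve the corresponding relaxation. Apply Theorem 1 to the matrices $A_i/(t_i+\delta)$ and let $\delta\to0$. By compactness, the gap is again at most $C\omega$.

*Inhomogeneous objectives.* Consider $P[x]+2b^Tx$ with $P\succeq0$. Homogenize it to $P[x]+2s\,b^Tx$ with the constraint $s^2\le1$. Attaching a node for this constraint to a leaf does not increase the width. Changing the sign of $s$ shows that $\rho\le1$. So the gap is at most $2C\omega$.

*Bilinear objectives.* Let $K'$ be a second feasible set of width at most $\omega$. Joining a leaf of one tree to a leaf of the other shows that $K\times K'$ has width at most $\omega$. The objective $x^TBx'$ has $\rho=1$. Hence Grothendieck's inequality holds on $K\times K'$ with constant $2C\omega$.

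*Cotype of the dual norm.* Put $\|b\|_*=\max_{x\in K}b^Tx$. For any vectors $b_j$ and independent standard Gaussian variables $\gamma_j$,

$$\Big(\sum_j\|b_j\|_*^2\Big)^{1/2}\le O(\sqrt\omega)\ \mathbf E\Big\|\sum_j\gamma_jb_j\Big\|_*.\tag{14}$$

To see this, maximize $\sum_jb_j^Tf_j$ subject to $X=\sum_jf_jf_j^T$ being feasible for (SDP). Choosing each $f_j$ as a suitable multiple of a point attaining $\|b_j\|_*$ shows that the optimal value $\beta$ is at least the left-hand side of (14).

At an optimum, $b_j=Qf_j$ for a nonnegative combination $Q$ of the $A_i$, so $\beta=\mathrm{Tr}(QX)$. Apply Proposition 1 to $\xi=\sum_j\gamma_jf_j$ with $k=6000\omega$, and let $x\in\lambda K$ be the minimizer. By the Cauchy–Schwarz inequality,

$$\lambda\,\mathbf E\|Q\xi\|_*\ge\mathbf E\,\xi^TQx\ge\beta/2,$$

which proves (14).

Now take the constraints defining the 1-Lipschitz functions that vanish at a fixed vertex of a connected weighted graph of treewidth $t$. Then (14) says that the transportation cost space of the graph has Gaussian cotype 2 with constant $O(\sqrt{t+1})$. The diamond and Laakso graphs of [9, 20] have $t\le2$.

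## References

1. Agler, J., Helton, J.W., McCullough, S., Rodman, L. (1988): Positive semidefinite matrices with a given sparsity pattern. Linear Algebra Appl. **107**, 101–149
2. Alon, N., Naor, A. (2006): Approximating the cut-norm via Grothendieck's inequality. SIAM J. Comput. **35**, 787–803
3. Bourgain, J. (1984): New Banach space properties of the disc algebra and $H^\infty$. Acta Math. **152**, 1–48
4. Bourgain, J., Davis, W.J. (1986): Martingale transforms and complex uniform convexity. Trans. Amer. Math. Soc. **294**, 501–515
5. Charikar, M., Wirth, A. (2004): Maximizing quadratic programs: extending Grothendieck's inequality. Proc. 45th FOCS, 54–60
6. Chuzhoy, J., Tan, Z. (2021): Towards tight(er) bounds for the Excluded Grid Theorem. J. Combin. Theory Ser. B **146**, 219–265
7. Cohen, M.B., Lee, Y.T., Musco, C., Musco, C., Peng, R., Sidford, A. (2015): Uniform sampling for matrix approximation. Proc. ITCS 2015, 181–190
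8. Colin de Verdière, Y. (1998): Multiplicities of eigenvalues and tree-width of graphs. J. Combin. Theory Ser. B **74**, 121–146
9. Dilworth, S., Kutzarova, D., Ostrovskii, M., Speckhofer, T. (2026): Quotients of $L_1$ by subsequences of the Haar system have cotype 2. arXiv:2609.31542
10. Dinur, I., Steurer, D. (2014): Analytical approach to parallel repetition. Proc. 46th STOC; arXiv:1305.1979
11. Juditsky, A., Nemirovski, A. (2018): Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. Ann. Statist. **46**, 1603–1629
12. Laurent, M., Varvitsiotis, A. (2014): A new graph parameter related to bounded rank positive semidefinite matrix completions. Math. Program. **145**, 291–325
13. Liberty, E. (2013): Simple and deterministic matrix sketching. Proc. 19th KDD, 581–588
14. Minzer, D., Zheng, K.Z. (2024): Near optimal alphabet-soundness tradeoff PCPs. Proc. 56th STOC; arXiv:2404.07441
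15. Nemirovski, A., Roos, C., Terlaky, T. (1999): On maximization of quadratic form over intersection of ellipsoids with common center. Math. Program. **86**, 463–473
16. Nesterov, Yu. (1998): Semidefinite relaxation and nonconvex quadratic optimization. Optim. Methods Softw. **9**, 141–160
17. Robertson, N., Seymour, P., Thomas, R. (1994): Quickly excluding a planar graph. J. Combin. Theory Ser. B **62**, 323–348
18. Ye, Y. (1999): Approximating quadratic programming with bound and quadratic constraints. Math. Program. **84**, 219–226
19. Kislyakov, S.V., Zlotnikov, I.K. (2019): Interpolation for intersections of Hardy-type spaces. arXiv:1903.09959
20. Transportation cost spaces on Laakso graphs have uniform cotype 2 (2026). Preprint, arXiv:2612.21110
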